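\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[boxruled,lined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\sumtT}{\sum_{t=1}^{T}}

\title{Kernelized Dynamic Regret Reduces to Parseval's Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the optimal dynamic regret theorem of Jacobsen, Rudi,
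Orabona, and Cesa-Bianchi. The theorem says that a parameter-free static regret
algorithm, run with one fixed translation-invariant kernel, has dynamic regret
$\tilde\cO\big(\sqrt{(M^2+MP_T)\sum_t\norm{g_t}^2}\big)$ at every horizon $T$.
Here $M$ is the largest comparator norm, $P_T$ is the path-length, and the $g_t$
are the gradients. The original proof interpolates the comparators by a smooth
function and estimates its kernel norm. We work directly with the sequence, using
Parseval's identity, the Cauchy--Schwarz inequality, and the bound
$|\sin x|\le\sin^2x+\frac12|\sin 2x|$. The result holds for the same kernel and
the same algorithms, with logarithmic factors of the same order and with explicit
constants that do not depend on the dimension.
\end{abstract}

\section{Introduction}

This paper concerns \emph{Online Convex Optimization} against a moving benchmark.
At time $t=1,2,\ldots$, a learner commits to a point $w_t\in\R^d$ and is then
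charged $\ell_t(w_t)$, where $\ell_t$ is a convex function that it did not know in
advance. After $T$ rounds, its \emph{dynamic regret} against comparators
$u_1,\ldots,u_T\in\R^d$ is
\[
  R_T(u_1,\ldots,u_T):=\sumtT\big(\ell_t(w_t)-\ell_t(u_t)\big).
\]
\emph{Static} regret is the case in which all the comparators coincide. The
difficulty of a comparator sequence is measured by its size and its
\emph{path-length},
\[
  M:=\max_{t\le T}\norm{u_t},\qquad P_T:=\sum_{t=2}^T\norm{u_t-u_{t-1}}.
\]
For $G$-Lipschitz losses, the best possible rate is $G\sqrt{(M^2+MP_T)T}$ up to
logarithmic factors.

\citet{jacobsen2025} showed that this rate can be reached by running a static
regret algorithm in a suitable Reproducing Kernel Hilbert Space (RKHS), with no
knowledge of $M$, $P_T$, or $T$, and with no restarts. Their reduction to static
regret is a one-line identity. The substance of their theorem, which concludes
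their Section~4.1, is that the kernel they design measures comparators by
path-length. They prove this in three stages. First, the RKHS norm of a smooth,
compactly supported function is bounded through the $L^1$ norm of an auxiliary sine
transform. Second, that transform is estimated for the chosen kernel. Third, a
smooth interpolant of the comparators is assembled from sinc functions and a
cutoff, whose derivatives are controlled using Bessel functions.

\paragraph{Contributions.}
We prove the same theorem (Theorem~\ref{thm:main}) without any of these stages. Our
starting point is that the static comparator need not interpolate
$u_1,\ldots,u_T$. It is enough that its total linear loss be no larger than theirs.
This turns the theorem into an inequality between two finite sequences, which
Parseval's identity expresses in terms of trigonometric polynomials. A telescoping
inequality then splits the comparator term into $\lceil\log_2T\rceil$ pieces and a
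remainder, each of size $\cO(M^2+MP_T)$.

The argument treats all dimensions at once and uses no lemma from
\cite{jacobsen2025}. As in the original theorem, the static regret guarantee of the
base algorithm is a hypothesis. An interpolant of small norm, which is what the
other applications in \cite{jacobsen2025} require, comes out as a corollary.

\paragraph{Related Works.}
The closest work is \cite{jacobsen2025}, and we know of no other proof of its
theorem. The algorithm, the kernel, and the insight that the spectral density should
resemble $1/|\omega|$ all come from that paper. It builds on \citet{zhang2023} and
\citet{jacobsen2024}, who treat the comparators as a finite-dimensional signal and
bound its Haar coefficients by the path-length, one dyadic scale at a time. Our sum
over dyadic lags is a translation-invariant counterpart of that calculation.

More generally, path-length bounds for convex losses go back to
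\citet{zinkevich2003}. The optimal rate is due to \citet{zhang2018} in bounded
domains and to \citet{jacobsen2022} in unbounded ones. Short derivations of the rate
from switching regret \cite{wang2026switching} and from interval regret
\cite{wang2026interval} have appeared recently. They assume a bounded domain and
analyze different algorithms, so they do not yield the theorem considered here.

Our tools are classical. Applying Parseval's identity to differences at dyadic lags,
and bounding a sum of squared increments by the largest increment times the total
variation, is the method behind the theorems of Bernstein and Zygmund on absolutely
convergent Fourier series \cite[Chapter~VI, \S3]{zygmund}. The continuous analogue
of our estimate is the logarithmic growth of the squared $H^{1/2}$ seminorm of a
mollified bounded function of bounded variation; see, e.g., \cite{hashash2024}.
Aligning the static comparator with the negative gradient sum is the step that
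underlies reward--regret duality \cite{mcmahan2014}.

\section{Preliminaries}

\paragraph{Notations.}
Norms on $\R^d$ and $\mathbb{C}^d$ are Euclidean, and $I:=[-\frac12,\frac12]$.
Finite sequences are extended by zero to all of $\Z$. For a finitely supported
sequence $(a_t)$ in $\R^d$, let $\hat a(\omega):=\sum_t a_te^{-2\pi it\omega}$. The
functions $e^{-2\pi it\omega}$, $t\in\Z$, are orthonormal on $I$, which gives
Parseval's identity
\begin{equation}\label{eq:parseval}
  \sum_t\inner{a_t,b_t}=\int_I\inner{\hat a(\omega),\hat b(\omega)}\,d\omega .
\end{equation}

\paragraph{Translation-invariant Kernels.}
A \emph{spectral density} is an even integrable function $Q$ that is positive on
$\R\setminus\{0\}$. It defines the kernel
\[
  k(s,t):=\int_\R Q(\omega)e^{-2\pi i(s-t)\omega}\,d\omega,
  \qquad \kappa:=k(t,t)=\int_\R Q(\omega)\,d\omega .
\]
Let $\cH$ be the RKHS of $k$ and let $\phi(t)=k(\cdot,t)$, so that
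$\inner{\phi(s),\phi(t)}=k(s,t)$. We work in the Hilbert space $\cV:=\cH^d$, which
is the space of linear maps $\cH\to\R^d$ with the Hilbert--Schmidt norm. For
$W=(f_1,\ldots,f_d)\in\cV$ and $g=(g^1,\ldots,g^d)\in\R^d$, write
\[
  W\phi(t):=\big(\inner{f_i,\phi(t)}\big)_{i=1}^d\in\R^d,\qquad
  g\otimes\phi(t):=\big(g^i\phi(t)\big)_{i=1}^d\in\cV .
\]
These definitions give $\inner{g\otimes\phi(t),W}=\inner{g,W\phi(t)}$ and
$\norm{g\otimes\phi(t)}=\sqrt\kappa\,\norm g$. For any $g_1,\ldots,g_T\in\R^d$, they
also give
\begin{equation}\label{eq:gram}
  \Big\lVert\sumtT g_t\otimes\phi(t)\Big\rVert^2
  =\sum_{s,t=1}^T\inner{g_s,g_t}\,k(s,t)
  =\int_\R Q(\omega)\norm{\hat g(\omega)}^2\,d\omega .
\end{equation}

\paragraph{Static Regret Algorithms.}
Let $\cA$ be an online algorithm on $\cV$ with iterates $W_t$. We say that $\cA$ has
\emph{regret bound $B_T$} if, on linear losses $G_1,\ldots,G_T\in\cV$ that respect
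its Lipschitz bound,
\begin{equation}\label{eq:static}
  \sumtT\inner{G_t,W_t-U}\le B_T\big(\norm U,\norm{G_1},\ldots,\norm{G_T}\big)
  \qquad\text{for all }U\in\cV .
\end{equation}
As in \cite{jacobsen2025}, $\cA$ is \emph{parameter-free} if the right-hand side is
$\tilde\cO\big(\norm U\sqrt{S}\big)$, where $S=\sum_t\norm{G_t}^2$. This notation
suppresses polylogarithmic factors and lower-order additive terms. We keep $B_T$
general so that such terms carry over exactly.

For example, given $\epsilon>0$ and a bound $\Gamma\ge\max_t\norm{G_t}$, the
algorithm of \cite[Theorem~1]{jacobsen2022} needs no horizon and has regret at most
\[
  \epsilon\Gamma+\norm U\max\big\{\sqrt{S\Lambda},\,\Gamma\Lambda\big\},
  \qquad \Lambda=\ln\Big(1+\frac{\norm U\sqrt S}{\epsilon\Gamma}\Big),
\]
up to constants and $\log\log$ factors. That result is stated in Euclidean space and
is dimension-free. It applies in $\cV$ because the iterates stay in the span of the
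gradients.

\begin{algorithm}[t]
  \textbf{Input:} feature map $\phi$, static regret algorithm $\cA$ on $\cV$\\
  \For{$t=1,2,\ldots$}{
    Query $\cA$ for $W_t$ and predict $w_t=W_t\phi(t)$\\
    Obtain $g_t\in\partial\ell_t(w_t)$\\
    Update $\cA$ with the linear loss $G_t=g_t\otimes\phi(t)$
  }
  \caption{The kernelized learner of \cite{jacobsen2025}, with linear feedback}
  \label{alg:kernel}
\end{algorithm}

\section{A Reduction Without Interpolation}

Algorithm~\ref{alg:kernel} is the procedure we analyze. The following theorem bounds
its dynamic regret as soon as the comparators' total linear loss is controlled by
the norm of the gradient sum in $\cV$.

\begin{theorem}\label{thm:reduction}
Run Algorithm~\ref{alg:kernel} with an algorithm $\cA$ that has regret bound $B_T$,
and let $\Theta=\sumtT G_t$. If $\rho\ge0$ satisfies
$\big|\sumtT\inner{g_t,u_t}\big|\le\rho\norm\Theta$, then
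\[
  R_T(u_1,\ldots,u_T)\le
  B_T\big(\rho,\sqrt\kappa\norm{g_1},\ldots,\sqrt\kappa\norm{g_T}\big).
\]
\end{theorem}

\begin{proof}
Let $U=-\rho\,\Theta/\norm\Theta$, or any element of norm $\rho$ if $\Theta=0$. By
convexity and the identity $\inner{g_t,w_t}=\inner{G_t,W_t}$,
\[
  R_T(u_1,\ldots,u_T)\le\sumtT\inner{g_t,w_t-u_t}
  \le\sumtT\inner{G_t,W_t}+\rho\norm\Theta=\sumtT\inner{G_t,W_t-U}.
\]
Now apply \eqref{eq:static}, which holds for all $U$ simultaneously.
\end{proof}

\section{Bounding Regret by Path-length}\label{sec:path}

It remains to find a value of $\rho$ of order $\sqrt{M^2+MP_T}$. We first give a
sufficient condition on the spectral density, and then check it for the density of
\cite{jacobsen2025}.

By Parseval's identity and Cauchy--Schwarz, the quantity to control is
$\int_I\norm{\hat u}^2/Q$. The path-length directly controls the integral of
$\norm{\hat u}^2$ against the weight $h^{-1}\sin^2(\pi h\omega)$, for every integer
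lag $h\ge1$. The proof of the next theorem, in Appendix~\ref{app:condition}, bounds
$|\omega|$ by a sum of these weights over dyadic lags, plus a small constant.

\begin{theorem}\label{thm:condition}
Let $J\ge0$ be an integer with $2^J\ge T$, and let $Q$ be a spectral density such
that, for some $A>0$,
\begin{equation}\label{eq:condition}
  \frac1{Q(\omega)}\le A\big(|\omega|+2^{-J}\big)
  \qquad\text{for all }\omega\in I\setminus\{0\}.
\end{equation}
Then all sequences $g_1,\ldots,g_T$ and $u_1,\ldots,u_T$ in $\R^d$ satisfy
\[
  \Big|\sumtT\inner{g_t,u_t}\Big|\le
  \sqrt{\tfrac12A(J+3)(M^2+MP_T)}\;\Big\lVert\sumtT g_t\otimes\phi(t)\Big\rVert .
\]
\end{theorem}

The density designed in \cite{jacobsen2025} is
\begin{equation}\label{eq:Q}
  Q(\omega)=\frac{\frac14\ln\ln\pi}
  {|\omega|\,\big(1+\frac{\omega^2}{4\pi^2}\big)^{1/4}\,
   \ln\big(\pi+|\omega|^{-1/2}\big)\,
   \big(\ln\ln(\pi+|\omega|^{-1/2})\big)^2}\,.
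\end{equation}
On $I$, this is $1/|\omega|$ divided by a slowly growing factor. It therefore meets
condition~\eqref{eq:condition} for every $J$ at once, which is why no horizon is
needed. The verification is in Appendix~\ref{app:density}.

\begin{proposition}\label{prop:density}
The function \eqref{eq:Q} is a spectral density with $\kappa\le9$. For every integer
$J\ge0$, it satisfies \eqref{eq:condition} with $A=30(J+3)\ln^2(J+3)$.
\end{proposition}

\paragraph{The Optimal Guarantee.}
Together, these results give the theorem of \citet{jacobsen2025}.

\begin{theorem}\label{thm:main}
Let $G>0$. Run Algorithm~\ref{alg:kernel} with the kernel defined by \eqref{eq:Q}
and an algorithm $\cA$ that has regret bound $B_T$ on
$\sqrt\kappa\,G$-Lipschitz losses. For any $T\ge1$, any gradients with
$\norm{g_t}\le G$, and any $u_1,\ldots,u_T\in\R^d$,
\[
  R_T(u_1,\ldots,u_T)\le
  B_T\big(\rho_T,\sqrt\kappa\norm{g_1},\ldots,\sqrt\kappa\norm{g_T}\big),
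\]
where $\kappa\le9$ and
\[
  \rho_T:=4m\ln(m)\sqrt{M^2+MP_T},\qquad m:=\lceil\log_2T\rceil+3 .
\]
In particular, if $\cA$ is parameter-free, then
\[
  R_T(u_1,\ldots,u_T)=
  \tilde\cO\Bigg(\sqrt{(M^2+MP_T)\sumtT\norm{g_t}^2}\Bigg).
\]
\end{theorem}

\begin{proof}
Take $J=\lceil\log_2T\rceil$. By Proposition~\ref{prop:density},
Theorem~\ref{thm:condition} applies with $\frac12A(J+3)=15m^2\ln^2m\le(4m\ln m)^2$.
Hence Theorem~\ref{thm:reduction} applies with $\rho=\rho_T$.
\end{proof}

The factor $m\ln m$ is of order $\ln T\ln\ln T$, matching the factor obtained in
\cite{jacobsen2025}.

\section{General Losses and Domains}\label{sec:general}

Theorem~\ref{thm:main} is complete as it stands. This section records two extensions
that connect it with the rest of \cite{jacobsen2025}. Both are proved in
Appendix~\ref{app:general}.

\paragraph{Nonlinear Feedback.}
To exploit curvature, one gives $\cA$ the whole loss
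$\tilde\ell_t(W)=\ell_t(W\phi(t))$, and then an interpolant is needed. Our inequality
supplies one through the standard duality criterion for RKHS interpolation
\cite[Chapter~3]{paulsen2016}.

\begin{corollary}\label{cor:interpolant}
For the kernel defined by \eqref{eq:Q} and any $u_1,\ldots,u_T\in\R^d$, there is a
$U\in\cV$ with $\norm U\le\rho_T$ and $U\phi(t)=u_t$ for $t=1,\ldots,T$.
Consequently, for arbitrary losses and any predictions $w_t=W_t\phi(t)$,
\[
  R_T(u_1,\ldots,u_T)=\sumtT\big(\tilde\ell_t(W_t)-\tilde\ell_t(U)\big).
\]
\end{corollary}

This $U$ does not depend on the losses. It can be substituted into any guarantee of
\cite{jacobsen2025} that is stated in terms of the norm of an interpolant, including
the scale-free ones.

\paragraph{Constrained Predictions.}
Like \cite{jacobsen2025}, we have worked in the unconstrained setting. Constraints
are handled by the projection technique of \citet{cutkosky2018}.

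\begin{corollary}\label{cor:constrained}
Let $\cW\subseteq\R^d$ be nonempty, closed, and convex. The $\tilde\cO$ bound of
Theorem~\ref{thm:main} can be achieved against all $u_1,\ldots,u_T\in\cW$ with
predictions that lie in $\cW$.
\end{corollary}

\section{Discussion}

We have shown that the optimal dynamic regret of kernelized online learning follows
from a single inequality for finite sequences. The proof uses two properties of the
spectral density: it is integrable, and it obeys the pointwise bound
\eqref{eq:condition} on one period. No smoothness or monotonicity enters
Theorem~\ref{thm:condition}. This may help in the search for kernels that are cheaper
to run, since any density with these two properties, and with $A$ polynomial in $J$,
gives the same rate up to logarithmic factors.

\appendix

\section{Proofs for Section~\ref{sec:path} (Bounding Regret by Path-length)}

\subsection{Proof of Theorem~\ref{thm:condition}}\label{app:condition}

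\begin{proof}
Write $C=M^2+MP_T$.

\textbf{Step 1. A single lag.}
Fix an integer $h\ge1$. The sequence $(u_{t+h}-u_t)_t$ has transform
$(e^{2\pi ih\omega}-1)\hat u(\omega)$, and its terms have norm at most $2M$. By
\eqref{eq:parseval} and the triangle inequality,
\[
  4\int_I\sin^2(\pi h\omega)\norm{\hat u(\omega)}^2\,d\omega
  =\sum_{t\in\Z}\norm{u_{t+h}-u_t}^2
  \le2Mh\sum_{t\in\Z}\norm{u_{t+1}-u_t}.
\]
The last sum equals $\norm{u_1}+P_T+\norm{u_T}\le2M+P_T$. Therefore
\begin{equation}\label{eq:lag}
  \int_I\frac{\sin^2(\pi h\omega)}{h}\,\norm{\hat u(\omega)}^2\,d\omega\le C .
\end{equation}

\textbf{Step 2. Summing over dyadic lags.}
Multiplying $1\le|\sin x|+|\cos x|$ by $|\sin x|$ gives
$|\sin x|\le\sin^2x+\frac12|\sin2x|$. Applying this $J$ times, for $\omega\in I$ we
get
\[
  2|\omega|\le|\sin\pi\omega|
  \le\sum_{j=0}^{J-1}\frac{\sin^2(\pi2^j\omega)}{2^j}+2^{-J}.
\]
Integrate against $\norm{\hat u}^2$. Each of the $J$ summands contributes at most $C$
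by \eqref{eq:lag}. So does the last term, because
$2^{-J}\int_I\norm{\hat u}^2=2^{-J}\sum_t\norm{u_t}^2\le M^2$. Using
\eqref{eq:condition}, we obtain
\[
  \int_I\frac{\norm{\hat u(\omega)}^2}{Q(\omega)}\,d\omega
  \le A\int_I\big(|\omega|+2^{-J}\big)\norm{\hat u(\omega)}^2\,d\omega
  \le A\Big(\frac{J+1}2\,C+C\Big)=\frac{A(J+3)}2\,C .
\]

\textbf{Step 3. Cauchy--Schwarz.}
By \eqref{eq:parseval},
\[
  \Big|\sumtT\inner{g_t,u_t}\Big|^2
  =\Big|\int_I\inner{\hat g,\hat u}\,d\omega\Big|^2
  \le\int_I\frac{\norm{\hat u}^2}{Q}\,d\omega\cdot\int_\R Q\norm{\hat g}^2\,d\omega .
\]
Step 2 bounds the first factor, and \eqref{eq:gram} identifies the second.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:density}}\label{app:density}

\begin{proof}
The function $Q$ is even and positive, so we consider $\omega>0$. Write
\[
  c=\tfrac14\ln\ln\pi>0.0337,\qquad
  q=\Big(1+\frac{\omega^2}{4\pi^2}\Big)^{1/4},\qquad
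  z=\ln\big(\pi+\omega^{-1/2}\big)>1,
\]
so that $Q(\omega)=c/(\omega\,q\,z\ln^2z)$.

\textbf{Step 1. Integrability.}
We use the same antiderivative as \cite{jacobsen2025}. As $\omega$ runs over
$(0,\infty)$, the variable $y=\ln z$ decreases from $\infty$ to $4c$, and
$|dy/d\omega|=1/\big(2\omega(1+\pi\sqrt\omega)z\big)$. Since
$q\ge\max\{1,\sqrt{\omega/(2\pi)}\}$, we have
$(1+\pi\sqrt\omega)/q\le1+\pi\sqrt{2\pi}<9$. Hence
\[
  \kappa=2\int_0^\infty Q(\omega)\,d\omega
  =4c\int_{4c}^\infty\frac{1+\pi\sqrt\omega}{q}\,\frac{dy}{y^2}\le9 .
\]

\textbf{Step 2. The pointwise bound.}
For $x\ge1$, let $L(x)=v\ln^2v$ with $v=3+\ln x$. If $\omega\le\frac12$, then
$q<1.002$ and $z\le3+\ln(1/\omega)$, so
\[
  1/Q(\omega)\le30\,\omega\,L(1/\omega).
\]
Since $v\ge3$, we have $xL'(x)/L(x)=\frac1v+\frac2{v\ln v}\in(0,1)$. Thus $L(x)$
increases and $L(x)/x$ decreases, which gives $L(x)\le L(n)\max\{1,x/n\}$ for all
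$x,n\ge1$. Taking $x=1/\omega$ and $n=2^J$ yields
\[
  1/Q(\omega)\le30\,L(2^J)\big(\omega+2^{-J}\big).
\]
Finally, $L(2^J)\le(J+3)\ln^2(J+3)$ because $3+J\ln2\le J+3$.
\end{proof}

\section{Proofs for Section~\ref{sec:general} (General Losses and Domains)}
\label{app:general}

\begin{proof}[Proof of Corollary~\ref{cor:interpolant}]
By Theorem~\ref{thm:condition} and Proposition~\ref{prop:density},
$|\sum_t\inner{g_t,u_t}|\le\rho_T\norm{\sum_tg_t\otimes\phi(t)}$ for all
$g_1,\ldots,g_T\in\R^d$. So $\sum_tg_t\otimes\phi(t)\mapsto\sum_t\inner{g_t,u_t}$ is
a well-defined linear functional of norm at most $\rho_T$ on a finite-dimensional
subspace of $\cV$. Let $U$ be the vector in that subspace which represents it. Then
$\norm U\le\rho_T$, and
\[
  \inner{g,U\phi(t)}=\inner{g\otimes\phi(t),U}=\inner{g,u_t}
  \qquad\text{for all }g\in\R^d\text{ and }t=1,\ldots,T .
\]
Thus $U\phi(t)=u_t$. The regret identity follows from
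$\tilde\ell_t(W_t)=\ell_t(w_t)$ and $\tilde\ell_t(U)=\ell_t(u_t)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:constrained}]
Let $x_t$ be the prediction of Algorithm~\ref{alg:kernel}, and play its projection
$w_t$ onto $\cW$. Let $n_t$ be the unit vector in the direction of $x_t-w_t$, with
$n_t=0$ if $x_t=w_t$. Given $g_t\in\partial\ell_t(w_t)$, pass
$\tilde g_t=g_t+\norm{g_t}n_t$ to Algorithm~\ref{alg:kernel} in place of $g_t$. The
projection satisfies $\inner{n_t,w_t-u_t}\ge0$ for $u_t\in\cW$, so
\[
  \inner{\tilde g_t,x_t-u_t}
  \ge\inner{g_t,x_t-u_t}+\norm{g_t}\norm{x_t-w_t}
  \ge\inner{g_t,w_t-u_t}\ge\ell_t(w_t)-\ell_t(u_t).
\]
Sum over $t$ and apply Theorem~\ref{thm:main} to the linear losses $\tilde g_t$,
which satisfy $\norm{\tilde g_t}\le2\norm{g_t}\le2G$.
\end{proof}

\end{document}
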